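# Exact Weight Margins for Arbitrary Switching in Multi-objective Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-switched Model Predictive Control (MPC) keeps a plant stable by letting a supervisor refuse switches. We determine how far the objectives may differ, in the worst case, before refusals become necessary. We consider linear plants with one exact prediction model, common polytopic constraints, and quadratic weights between $W_0$ and $rW_0$. With a terminal point constraint and horizon $N\ge2$, arbitrary switching is asymptotically stable for every plant and any number of objectives if and only if
$$r\le\Big(1+\frac1{\lfloor N/2\rfloor}\Big)\Big(1+\frac1{\lceil N/2\rceil}\Big).$$
A shared, sufficiently large terminal cost gives the same formula with a longer effective horizon. Strictly below this threshold, the robust scheme for an open-loop stable plant with a common initial-state penalty is input-to-state stable without knowledge of the disturbance. For Riccati terminal ingredients with a common invariant terminal set, the threshold is $(\sqrt\gamma+1)/(\sqrt\gamma-1)$, where $\gamma$ bounds the ratio of optimal cost to state cost for the weight $W_0$. Two objectives on a planar plant show that this second threshold is also sharp.

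## I. Introduction

A control system with several objectives can run one MPC per objective and choose among them online. Niepötter, Grimm and Cunis [1] formalize this as parallel-switched MPC. Their scheme is recursively feasible under every switching signal. Its stability theorems, however, need a supervisor that activates a controller only if that controller's optimal value has decreased since its previous activation. The robust version of this test also uses the disturbance.

The strongest improvement of these theorems would remove the test, leaving the supervisor free to pursue its own objective. We study when this is possible for linear plants, and we construct examples that mark the exact limit.

### A. Literature Review

Existing schemes obtain stability by restricting the choice of objective. The methods in [1], [2] test value functions before a switch. Those in [3], [4] add cost constraints to the optimization, and [5] imposes an average dwell time.

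The comparison argument behind dwell-time results does allow arbitrary switching when the objectives are very close. Suppose that the optimal values satisfy $V_j\le rV_i$ and that each contracts by $1-1/\gamma$ under its own controller. Then $r<1+1/(\gamma-1)$ suffices. Perturbation bounds for unconstrained multi-objective regulators, with plant-dependent constants, appear in [6]. We know of no earlier margin for switched weights that depends only on the horizon, and of no matching examples.

Our proofs use several known ideas. These are the shifted candidate plan [7], optimality conditions as quadratic constraints [8], and the Kantorovich inequality [9]. Lemma 2 is a variant of the discrete Opial inequality [10], [11], whose tent-shaped extremals reappear in Section IV. Weights that increase along the horizon are used as a design tool in [12]. Here they occur only in the Lyapunov function.

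### B. Contribution

In the linear setting of Section II, we prove the following.

1. With shared terminal ingredients as in Assumption 3, the nominal scheme needs no switching test up to an explicit threshold $r_L=1+4/L+O(L^{-2})$, where $L$ is an effective horizon (Theorem 1). Strictly below $r_L$, the same holds for the robust scheme under Assumption 4 (Theorem 2).
2. Above $r_L$, both schemes can be unstable, on plants whose dimension grows with the horizon (Theorem 4). For a terminal point constraint, the order $1/N$ survives if there are only two objectives, or if a dwell time of half the horizon is imposed.
3. With Riccati terminal ingredients, the margin has order $\gamma^{-1/2}$, compared with $\gamma^{-1}$ from the comparison argument (Theorem 3). A planar example attains the exact threshold (Theorem 5).

Section II defines the schemes. Section III proves the guarantees, and Section IV shows that their thresholds cannot be raised.

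## II. Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\preceq$ for the semidefinite order. Time is $t$ and the prediction stage is $k$.

### A. Control Structure

The plant is
$$x(t+1)=Ax(t)+Bu(t)+\nu(t),$$
and all $M$ controllers predict with $(A,B)$. The constraint sets $\mathcal X$ and $\mathcal U$ are polytopes with the origin in their interiors. Controller $i$ has the weight $W_i=\operatorname{diag}(Q_i,R_i)$. At time $t$ the supervisor forwards the input of controller $\sigma(t)\in\{1,\dots,M\}$.

**Assumption 1.** There is a reference weight $W_0=\operatorname{diag}(Q_0,R_0)\succ0$ such that $W_0\preceq W_i\preceq rW_0$ for all $i$.

### B. Nominal and Robust Model Predictive Control

Let $N\ge2$. A *plan* consists of pairs $w_k=(x_k,u_k)\in\mathcal X\times\mathcal U$ for $0\le k<N$ and a terminal state $x_N\in\mathcal X_f$, with $x_{k+1}=Ax_k+Bu_k$. Its cost is
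$$J_i=\sum_{k=0}^{N-1}\|w_k\|_{W_i}^2+\|x_N\|_{P_i}^2 .$$

In the *nominal scheme*, $\nu=0$ and controller $i$ minimizes $J_i$ subject to $x_0=x(t)$. The optimal value is $V_i(x(t))$. In the *robust scheme* [1], [13], $x_0$ is free and the controller minimizes $J_i+\|e\|_S^2$, where $e=x(t)-x_0$. Both schemes apply $u_0$.

**Assumption 2.** The set $\mathcal X_f\subseteq\mathcal X$ is a polytope containing the origin. Every terminal gain $K_i$ satisfies $(A-BK_i)\mathcal X_f\subseteq\mathcal X_f$ and $-K_i\mathcal X_f\subseteq\mathcal U$.

When all models and constraints agree, the Leader-Restrictor problem of [1] is our nominal problem, with $\mathcal X_f$ the intersection of the terminal sets. Assumption 2 then corresponds to [1, Assumption 5].

**Assumption 3 (shared terminal ingredients).** We have $P_i=P$ and $K_i=K$ for all $i$. With $A_K=A-BK$, one of the following holds for an integer $s$ with $0\le s\le N$:

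- $s=0$, $\mathcal X_f=\{0\}$, $P=0$ and $K=0$;
- $s\ge1$, the origin is interior to $\mathcal X_f$, $P\succ0$, and
$$P-A_K^\top PA_K\succeq(1+1/s)(Q_0+K^\top R_0K).\tag{1}$$

We call $L=N+s$ the *effective horizon*.

Such ingredients exist for every stabilizable plant. For $s=1$, take the linear-quadratic regulator for $W_0$, twice its Riccati matrix, and its maximal admissible set. For a stabilizing gain, this set is a polytope with the origin in its interior [14].

**Assumption 4 (robust scheme only).** The penalty $S\succ0$ is common to all controllers, and $A^\top SA\preceq\mu^2S$ for some $\mu\in(0,1)$.

Such an $S$ exists exactly when the plant is open-loop stable, as [1] assumes for its robust framework.

### C. Switched Systems Stability

The nominal scheme is *asymptotically stable under arbitrary switching* if the origin is Lyapunov stable uniformly in $\sigma$, and $x(t)\to0$ for every feasible $x(0)$ and every $\sigma$.

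Below, unprimed symbols refer to the optimal plan selected at time $t$, and primed symbols to the one selected at time $t+1$. We put $w_N=(x_N,-K_{\sigma(t)}x_N)$.

**Lemma 1.** *Under Assumption 2, the nominal scheme is recursively feasible and the robust scheme is always feasible. If Assumption 3 also holds and $W=W_{\sigma(t+1)}$, then*
$$\sum_{k=0}^{N-1}w_k'^{\top}W(w_k'-w_{k+1})+x_N'^{\top}P(x_N'-A_Kx_N)+e'^{\top}S\big(e'-Ae-\nu(t)\big)\le0.\tag{2}$$
*The last term is absent in the nominal scheme.*

*Proof.* The pairs $w_1,\dots,w_N$ and the terminal state $(A-BK_{\sigma(t)})x_N$ form a plan. In the nominal scheme it starts at $x(t+1)$. In the robust scheme every plan, including the zero plan, is feasible, and the shifted plan has initial error $Ae+\nu(t)$. The feasible set is convex, so the derivative of the cost at the new optimum, in the direction of the shifted plan, is nonnegative. This is (2). ∎

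## III. Main Results

In the proofs of this section we choose state and input coordinates with $W_0=I$.

**Definition 1.** For an integer $L\ge2$, let $q=\lfloor L/2\rfloor$, $p=\lceil L/2\rceil$ and
$$r_L=(1+1/q)(1+1/p).$$
Thus $r_L=(1+2/L)^2$ for even $L$, and $r_L=(L+3)/(L-1)$ for odd $L$.

### A. Nominal: A Margin Set by the Horizon

Our Lyapunov function depends on the whole current plan and weights its later stages more heavily. Define
$$G_k=\begin{cases}r_L\,k/(k+1),&0\le k\le q,\\ 1+1/(L-k),&q\le k\le L-1.\end{cases}$$
The formulas agree at $k=q$, and $0=G_0<G_1<\dots<G_{L-1}=2$. Set $G_L=\infty$, with $1/\infty=0$ and $\infty\cdot0=0$.

**Lemma 2.** *Let $I\preceq W\preceq r_LI$ and $0\le k\le L-1$. For all vectors $w$ and $v$, with $v=0$ if $k=L-1$,*
$$2w^\top W(w-v)\ge G_k|w|^2-G_{k+1}|v|^2+\tfrac12w^\top(W-I)(r_LI-W)w.$$

*Proof.* We have $2w^\top Wv\le|Ww|^2/G_{k+1}+G_{k+1}|v|^2$. After diagonalizing $W$, it therefore suffices to show
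$$\varphi(\lambda):=2\lambda-\frac{\lambda^2}{G_{k+1}}-G_k\ge\tfrac12(\lambda-1)(r_L-\lambda)\qquad(1\le\lambda\le r_L).\tag{3}$$
Note that
$$\varphi(r_L)-\varphi(1)=(r_L-1)\Big(2-\frac{r_L+1}{G_{k+1}}\Big).$$

If $k<q$, substitution gives $\varphi(r_L)=0$. Since $r_L\ge1+2/p$, we have $G_{k+1}\le1+1/p\le(r_L+1)/2$. Hence $\varphi(1)\ge0$.

If $q\le k\le L-2$, substitution gives $\varphi(1)=0$. Since $q\ge p-1\ge1$, we have $r_L\le(p+1)/(p-1)$. Thus $G_{k+1}\ge p/(p-1)\ge(r_L+1)/2$, and $\varphi(r_L)\ge0$.

In both cases $\varphi$ is a quadratic with leading coefficient at most $-1/2$ and nonnegative values at the endpoints. This gives (3). Finally, if $k=L-1$, then $\varphi(\lambda)=2(\lambda-1)$, and (3) follows from $r_L\le4$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold with $r\le r_L$. Then the nominal scheme is asymptotically stable under arbitrary switching. For every $\sigma$ and every feasible $x(0)$,*
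$$\sum_{t\ge1}\|x(t)\|_{Q_0}^2\le4V_{\sigma(0)}(x(0)).\tag{4}$$

*Proof.* Associate with the selected plan the number
$$\mathcal V=\sum_{k=0}^{N-1}G_k|w_k|^2+\|x_N\|_P^2 .$$
Multiply (2) by two. Apply Lemma 2 to the stages $k\ge1$ and to the input block of stage $0$, dropping its nonnegative last term. The state block of stage $0$ contributes zero, because $x_0'=x_1=x(t+1)$. For the terminal term use
$$2y^\top P(y-z)\ge\|y\|_P^2-\|z\|_P^2.\tag{5}$$
The result is
$$\mathcal V'\le\sum_{k=1}^{N}G_k|w_k|^2-G_1|x(t+1)|^2+\|A_Kx_N\|_P^2 .$$

If $s\ge1$, then $N\ge q$ and $G_N=1+1/s$. So (1) gives $G_N|w_N|^2+\|A_Kx_N\|_P^2\le\|x_N\|_P^2$. If $s=0$, these three terms vanish. Since $G_1=r_L/2\ge1/2$, we obtain
$$\mathcal V'\le\mathcal V-\tfrac12|x(t+1)|^2 .$$
Initially $\mathcal V\le2V_{\sigma(0)}(x(0))$. Summation proves (4), and hence convergence.

For Lyapunov stability it remains to show $V_i(x)=O(|x|^2)$ for small feasible $x$. If $s\ge1$, use the plan generated by $K$. If $s=0$, use the least-norm inputs that steer $x$ to zero in $N$ steps. Either plan is linear in $x$ and admissible for small $x$. ∎

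### B. Robust: Stability Without Disturbance Information

**Theorem 2.** *Let Assumptions 1–4 hold with $r<r_L$. Then there are $C>0$ and $\rho\in(0,1)$ such that the robust scheme satisfies*
$$|x(t)|^2\le C\rho^t|x(0)|^2+C\sup_{j\ge0}|\nu(j)|^2$$
*for all initial states, bounded disturbances and switching signals.*

*Proof.* Choose $c>1$ with $cr<r_L$, and put $\eta=(c-1)(r_L-cr)/2$. Define
$$\mathcal W=\sum_{k=0}^{N-1}(G_k+\eta)|w_k|^2+c\|x_N\|_P^2+c\|e\|_S^2 .$$
Multiply (2) by $2c$ and apply Lemma 2 to $cW$. The last term in that lemma is then at least $\eta|w|^2$. Apply (5) to the terms with $P$ and $S$. Then use (1) and
$$\|Ae+\nu\|_S^2\le\mu\|e\|_S^2+\|\nu\|_S^2/(1-\mu).$$
This yields
$$\mathcal W'\le\mathcal W-\eta\sum_{k=0}^{N-1}|w_k|^2-(c-1)|x_N|^2-c(1-\mu)\|e\|_S^2+\frac{c\,\|\nu\|_S^2}{1-\mu}.$$
The subtracted terms dominate a fixed positive multiple of $\mathcal W$. Hence $\mathcal W'\le\rho\mathcal W+c\|\nu\|_S^2/(1-\mu)$ for some $\rho\in(0,1)$.

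Since $x(t)=x_0+e$, we have $|x(t)|^2=O(\mathcal W)$. Comparison with the zero plan gives $\mathcal W=O(|x(0)|^2)$ at time $0$. None of the constants depends on $\sigma$, and iteration proves the claim. ∎

### C. Nominal: Riccati Terminal Ingredients

The numerical example in [1] gives each controller its own Riccati ingredients. For that design we replace Assumption 3 by the following.

**Assumption 5.** The pair $(A,B)$ is stabilizable. For each $i$, the matrix $P_i$ is the stabilizing solution of the discrete Riccati equation for $(Q_i,R_i)$, and $K_i$ is the associated gain.

Let $\mathcal Z(x)$ be the set of square-summable trajectories $(w_k)_{k\ge0}$ of the model that start at $x$, stay in $\mathcal X\times\mathcal U$, and have $x_k\in\mathcal X_f$ for $k\ge N$. This set is convex and does not depend on $i$. Put
$$V_0(x)=\inf_{\mathcal Z(x)}\sum_{k\ge0}\|w_k\|_{W_0}^2 .$$

**Theorem 3.** *Let Assumptions 1, 2 and 5 hold. Suppose that $V_0(x)\le\gamma\|x\|_{Q_0}^2$ for all feasible $x$, where $\gamma>1$. Then the nominal scheme satisfies, for every $\sigma$,*
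$$V_0(x(t+1))\le\frac{(r+1)^2}{4r}\Big(1-\frac1\gamma\Big)V_0(x(t)).\tag{6}$$
*It is therefore exponentially stable under arbitrary switching if*
$$r<\frac{\sqrt\gamma+1}{\sqrt\gamma-1}.\tag{7}$$

*Proof.* Write $x=x(t)$ and $i=\sigma(t)$. Extend the optimal plan by the feedback $K_i$. By Assumption 2, the extension lies in $\mathcal Z(x)$. It minimizes $\sum_k\|w_k\|_{W_i}^2$ there, because every tail from $x_N$ costs at least $\|x_N\|_{P_i}^2$.

Let $y$ be this trajectory with its fixed entry $x_0$ deleted. Obtain $z$ in the same way from any member of $\mathcal Z(x)$. Let $W$ apply the weights of controller $i$ to the remaining entries. Optimality gives
$$\langle y,Wy\rangle\le\langle Wy,z\rangle\le|Wy|\,|z|.$$
From $(W-I)(rI-W)\succeq0$ we obtain the Kantorovich bound
$$2\sqrt r\,|Wy|\,|y|\le|Wy|^2+r|y|^2\le(r+1)\langle y,Wy\rangle .$$
Thus $|y|\le\frac{r+1}{2\sqrt r}|z|$. Taking the infimum over $z$ gives
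$$|y|^2\le\frac{(r+1)^2}{4r}\big(V_0(x)-|x|^2\big).$$

The shifted trajectory lies in $\mathcal Z(x(t+1))$, so $V_0(x(t+1))\le|y|^2$. Together with $|x|^2\ge V_0(x)/\gamma$, this proves (6). The factor in (6) is below one exactly when $(r-1)/(r+1)<1/\sqrt\gamma$, which is (7). Finally, $|x|^2\le V_0(x)\le\gamma|x|^2$. ∎

### D. Discussion

Within their margins, Theorems 1 and 2 remove the switching tests from [1, Theorems 1 and 2]. Theorem 2 also removes the assumption that the disturbance is known. The threshold $r_L$ does not depend on the plant, its dimension, the constraints or the number of objectives. For example, $r_5=2$, $r_{10}=1.44$ and $r_{40}=1.1025$.

To compare Theorem 3 with the dwell-time argument under the same hypothesis, suppose that $V_i(x)\le\gamma'\|x\|_{Q_i}^2$ for all $i$. Since $V_0\le V_i$, Theorem 3 applies with $\gamma=r\gamma'$. As $4r\le(r+1)^2$, condition (7) holds whenever
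$$r<1+2/\sqrt{\gamma'}.$$
For $\gamma'=100$, the admissible variation of the weights grows from about 1% to 20%.

All three proofs use convexity of the feasible plans. They make no claim about nonlinear or differing prediction models.

## IV. Matching Examples

### A. Setup

We first turn a numerical profile into an unstable scheme. The plant passes its state around a ring, so that weights attached to fixed inputs act like weights attached to prediction stages. For $s\ge1$ write $\omega=1+1/s$. For $s=0$, omit all terms that contain $\omega$.

**Lemma 3.** *Fix $N\ge2$, $0\le s\le N$, $r>1$ and integers $M,\tau\ge1$. Let $(\lambda_l)_{l\in\mathbb Z}$ be an $M$-periodic sequence in $\{1,r\}$. Let $H_0,\dots,H_N$ be real, with $H_N=0$ if $s=0$, and put $h_k=H_k-H_{k+1}$. Suppose that*

*(i) $\lambda_{k+j}=\lambda_k$ whenever $h_k\ne0$ and $0\le j<\tau$;*

*(ii) $\Delta:=\sum_{k=0}^{N-1}\lambda_kH_kh_k+\frac\omega2H_N^2<0$.*

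*Then there are a plant and $M$ controllers satisfying Assumptions 1–4 for which a periodic signal with dwell time $\tau$ makes the origin unstable in both schemes, with $\nu=0$. The weights are diagonal and differ only in $R_i$.*

*Proof.* *Plant.* A *cell* has states $b_1,\dots,b_{N-1},d,\zeta$ and inputs $v,y$. Omit $\zeta$ if $s=0$. With $b_0:=v$ and $a\in(0,1)$, its update is
$$b_l^+=b_{l-1},\qquad \zeta^+=a\zeta+(1-a)b_{N-1},\qquad d^+=y-o,$$
where
$$o=\sum_{l=0}^{N-1}h_lb_l+H_N\zeta .$$
By (ii), we can fix $a$ so close to one that
$$\sum_{k=0}^{N-1}\lambda_kH_kh_k+\frac{\omega H_N^2}{1+a}<0.\tag{8}$$
The plant consists of $M$ cells indexed modulo $M$. The update computed from cell $l$ becomes the next state of cell $l+1$. This plant is open-loop stable. Choose any $\mathcal X$ and $\mathcal U$ as in Section II.

*Weights.* In every cell, put weight $\varepsilon$ on $b$, $\zeta$ and $v$, and weight $1/\varepsilon$ on $d$. Controller $i$ puts weight $\lambda_{l-i}$ on the input $y$ of cell $l$. The reference $W_0$ puts weight $1$ there. Assumption 1 holds.

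*Terminal ingredients.* For $s=0$ these are prescribed. For $s\ge1$, let $K$ be the stabilizing feedback $v=0$, $y=o$ in every cell, and let $\mathcal X_f$ be its maximal admissible set. Let $P_K$ solve
$$P_K-A_K^\top P_KA_K=Q_0+K^\top R_0K,$$
and define
$$\|x\|_P^2=\omega\|x\|_{P_K}^2+\kappa\sum_{\text{cells}}\big(|b|^2+d^2\big),\qquad\kappa>0.$$
The last sum does not increase under $A_K$. Hence Assumptions 2 and 3 hold.

*Reduction to one cell.* Take $\sigma(t)\equiv\tau\lfloor t/\tau\rfloor\pmod M$. Near the origin no inequality constraint is active, and the optimization separates over the $M$ circulating cell states.

Start with only cell $0$ nonzero. Then only cell $t$ is nonzero at time $t$. At prediction stage $k$ its state occupies cell $t+k$, where $y$ has weight $\lambda_{k+j}$ with $j=t\bmod\tau$. This state therefore evolves by linear maps $F_0,\dots,F_{\tau-1}$, applied periodically.

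*Limit of the feedback.* We use the elementary fact that, for a strictly convex quadratic problem, a growing quadratic penalty on solvable linear equations makes the minimizer converge to the constrained minimizer. The minimizers here are linear in the initial state, so the gains converge too.

As $\kappa\to\infty$, the penalty imposes $b=0$ and $d=0$ at stage $N$. For $s=0$ these constraints are already present. They say that $v_1=\dots=v_{N-1}=0$ and $y_{N-1}=o_{N-1}$. The remaining terminal cost is $\omega(H_N^2+\varepsilon)\zeta_N^2/(1-a^2)$.

For $k\le N-2$, the input $y_k$ appears only in $\lambda_{k+j}y_k^2+(y_k-o_k)^2/\varepsilon$. Hence $y_k=o_k/(1+\varepsilon\lambda_{k+j})$. As $\varepsilon\to0$, we get $d^+\to0$, and $v_0$ tends to the minimizer of
$$\sum_{k=0}^{N-1}\lambda_{k+j}o_k^2+\frac{\omega H_N^2}{1-a^2}\,\zeta_N^2.\tag{9}$$
The coefficient of $v_0$ in $o_k$ is $h_k$. By (ii), some $h_k$ is nonzero, so (9) is strictly convex in $v_0$. By (i), its minimizer does not depend on $j$. Write it as
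$$v_0=\sum_{l=1}^{N-1}f_lb_l+f_*\zeta .$$
All the maps $F_j$ therefore have the same iterated limit $F$.

*An unstable eigenvalue.* Consider the state $b_1=\dots=b_{N-1}=\zeta=1$. For this state,
$$o_k=H_k+h_k(v_0-1),\qquad\zeta_N=1+(1-a)(v_0-1).$$
Half the derivative of (9) at $v_0=1$ is the left side of (8), so the minimizer exceeds one. Consequently the function
$$\psi(z)=\sum_{l=1}^{N-1}f_lz^{-l}+f_*\frac{(1-a)z^{1-N}}{z-a}$$
satisfies $\psi(1)>1$. It tends to zero as $z\to\infty$, so $\psi(z)=1$ for some $z>1$. The vector with
$$b_l=z^{-l},\qquad\zeta=\frac{(1-a)z^{1-N}}{z-a},\qquad d=0$$
is an eigenvector of $F$ with eigenvalue $z$.

Choose $\varepsilon$ small and then $\kappa$ large. By continuity, $F_{\tau-1}\cdots F_0$ has spectral radius above one. The nominal scheme is unstable.

*Robust scheme.* Let $S_c$ be a strict Lyapunov matrix for one uncontrolled cell, and put $S=\kappa'\operatorname{diag}(S_c,\dots,S_c)$. Assumption 4 holds, and the problem still separates. As $\kappa'\to\infty$, the robust gains converge to the nominal gains. The spectral radius thus remains above one for large $\kappa'$. ∎

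### B. Results for Shared Terminal Ingredients

**Theorem 4.** *Let $N\ge2$ and $0\le s\le N$. The conclusion of Lemma 3 holds in each of the following cases.*

*(a) $r>r_L$, with $M=N$ and $\tau=1$.*

*(b) $r>r_{L-\tau+1}$, with $M=N+\tau-1$, for any dwell time $\tau\le\min\{N-1,\,N-s+1\}$.*

*(c) $\frac{r-1}{r+1}>\sin\frac{\pi}{N+1}$, with $M=2$ and $\tau=1$.*

*In particular, the threshold $r_L$ in Theorems 1 and 2 cannot be increased.*

*Proof.* Case (a) is (b) with $\tau=1$. For (b), put
$$L'=L-\tau+1,\qquad q=\lfloor L'/2\rfloor,\qquad p=\lceil L'/2\rceil,\qquad \bar q=q+\tau-1 .$$
The bounds on $\tau$ give $L'\ge2$ and $p\ge s$, so $\bar q=L-p\le N$. On one period, set $\lambda_l=r$ for $0\le l<\bar q$ and $\lambda_l=1$ for $\bar q\le l<M$. Take the profile
$$H_k=\begin{cases}(k+1)/(q+1),&0\le k\le q,\\ 1,&q\le k\le\bar q,\\ (L-k)/p,&\bar q\le k\le N.\end{cases}$$
Condition (i) holds because $h_k=0$ for $q\le k<\bar q$, and because $k+j<M$ for all $k<N$ and $j<\tau$. The rising part, the falling part and the terminal term contribute, in that order,
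$$\Delta=-\frac{rq}{2(q+1)}+\frac{p(p+1)-s(s+1)}{2p^2}+\frac{s(s+1)}{2p^2}.$$
Thus $\Delta=q(r_{L'}-r)/(2(q+1))<0$.

For (c), let $\lambda$ alternate between $1$ and $r$. Put $g_k=\sin\frac{(k+1)\pi}{N+1}$ and $H_k=g_k/\sqrt{\lambda_k}$. Then $H_N=0$ and
$$\Delta=\sum_{k<N}g_k^2-\sum_{k<N}\sqrt{\lambda_k/\lambda_{k+1}}\;g_kg_{k+1}.$$
We have $\sum_{k<N}g_kg_{k+1}=\cos\frac\pi{N+1}\sum_{k<N}g_k^2$. The mean of $\Delta$ over the two alternating sequences is therefore
$$\Big(1-\frac{r+1}{2\sqrt r}\cos\frac{\pi}{N+1}\Big)\sum_{k<N}g_k^2 .$$
The hypothesis makes this negative, so one of the two sequences satisfies (ii). Condition (i) is trivial for $\tau=1$. ∎

**Remark 1.** If $s=0$ or $r\le1+1/s$, every controller in these examples satisfies the standard terminal conditions [7] and is stabilizing on its own. The instability is then caused by switching alone.

**Remark 2.** For $s=0$, the threshold in (a) is $1+4/N+O(N^{-2})$. With dwell time $\lfloor N/2\rfloor$, instability occurs above $1+8/N+O(N^{-2})$. With two objectives, it occurs above $1+2\pi/N+O(N^{-2})$.

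### C. Results for Riccati Terminal Ingredients

The second example consists of two leaking tanks that can be filled quickly but drained only slowly. Each controller prefers its own tank to be slightly fuller than the other. When the controllers alternate, they keep topping up the tanks.

**Theorem 5.** *Let $\gamma>1$ and $r>(\sqrt\gamma+1)/(\sqrt\gamma-1)$. There are an open-loop stable plant with two states and two inputs, box constraints, and two objectives with the following properties for every sufficiently large $N$.*

*(a) Assumptions 1, 2 and 5 hold, and the origin is interior to $\mathcal X_f$.*

*(b) Every $x\in\mathcal X$ is feasible, and $V_i(x)\le\gamma\|x\|_{Q_i}^2$ for $i=0,1,2$.*

*(c) Under alternation of the two controllers, some nominal trajectory satisfies $|x(t)|\ge1/2$ for all $t$.*

*Proof.* Put
$$a=\sqrt{1-1/\gamma},\qquad\chi=\frac{2\sqrt r}{r+1},\qquad\ell=\frac1{1-a}.$$
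The hypothesis on $r$ says that $a>\chi$. Write $x=(\xi,\zeta)$ and $u=(v,y)$, and take
$$x^+=ax+u,\qquad\mathcal U=[-\delta,1]^2,\qquad\mathcal X=[-\ell,\ell]^2,\qquad\mathcal X_f=[-\delta/2,\delta/2]^2 .$$
Let $R_0=R_1=R_2=\varepsilon I$. With $\alpha=\sqrt r\,\xi-\zeta$ and $\beta=\sqrt r\,\zeta-\xi$, define
$$\|x\|_{Q_0}^2=\alpha^2+\beta^2,\qquad\|x\|_{Q_1}^2=\alpha^2+r\beta^2,\qquad\|x\|_{Q_2}^2=r\alpha^2+\beta^2 .$$
These forms are positive definite because $r>1$, and Assumption 1 holds. Expansion gives
$$\|x\|_{Q_1}^2=2r(\zeta/\chi-\xi)^2+\tfrac12(r-1)^2\zeta^2.\tag{10}$$
Since $a>\chi$, we can choose $\delta,\varepsilon>0$ so small that
$$\delta\ell\le\frac12,\qquad\frac{a/2-\delta-\delta\ell^2}{\chi}-\varepsilon\ge\frac12.\tag{11}$$
Let $N$ be any horizon with $a^{N-1}\ell<\delta/2$.

*(a)* The Riccati gains satisfy $aI-K_i=a\varepsilon(\varepsilon I+P_i)^{-1}$, where $P_i\succeq Q_i$. Decrease $\varepsilon$ until these matrices have induced maximum norm at most one. Then $K_i$ has induced maximum norm at most two, and Assumption 2 follows.

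*(b)* The set $\mathcal X$ is invariant under all inputs in $\mathcal U$. The zero input takes it into $\mathcal X_f$ within $N$ steps and keeps it there. This trajectory has infinite-horizon cost $\|x\|_{Q_i}^2/(1-a^2)=\gamma\|x\|_{Q_i}^2$, which bounds $V_i(x)$.

*(c)* The bounds $\xi,\zeta\ge-\delta\ell$ are also invariant under all inputs in $\mathcal U$. We claim that, from a state in $\mathcal X$ with these bounds and $\zeta\ge1/2$, controller 1 produces $\xi^+\ge1/2$.

Consider its optimal plan. If $v_0=1$, then $\xi_1\ge1-\delta\ell\ge1/2$. So suppose that $v_0<1$. Let $j$ be the first index in $\{1,\dots,N-1\}$ with $v_j>-\delta$. It exists, since otherwise $\xi_N\le a^{N-1}\ell-\delta<-\delta/2$.

Increase $v_0$ by a small $h>0$ and decrease $v_j$ by $a^jh$. This raises $\xi_k$ by $a^{k-1}h$ for $1\le k\le j$ and changes no other state, so the plan remains feasible. Put $E_k=\zeta_k/\chi-\xi_k$. By optimality and (10),
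$$4r\sum_{k=1}^ja^{k-1}E_k\le2\varepsilon(v_0-a^jv_j)\le4\varepsilon.\tag{12}$$

For $1\le k<j$ we have $v_k=-\delta$ and $y_k\ge-\delta$, so $E_{k+1}\ge aE_k-\delta/\chi$. Hence $E_k\ge a^{k-1}E_1-\delta\ell/\chi$ for $1\le k\le j$. If $E_1>0$, the sum in (12) is therefore at least $E_1-\delta\ell^2/\chi$. Whatever the sign of $E_1$, we conclude that
$$E_1\le\varepsilon+\delta\ell^2/\chi .$$
Since $\zeta_1\ge a/2-\delta$, condition (11) gives $\xi_1=\zeta_1/\chi-E_1\ge1/2$. This proves the claim.

By symmetry, controller 2 produces $\zeta^+\ge1/2$ whenever $\xi\ge1/2$. Alternation from $x(0)=(1/2,1/2)$ thus keeps one coordinate at least $1/2$ at every time. ∎

**Remark 3.** Every $r>1$ is covered by taking $\gamma$ large. Constrained MPC therefore has no positive switching margin that depends only on the plant dimension, even when a full-dimensional common invariant terminal set exists.

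## V. Conclusion

For linear plants with a common model and common constraints, the switching test in parallel-switched MPC can be removed when the weights are close enough. The worst-case threshold is $r_{N+s}$ for the shared terminal ingredients of Assumption 3, and $(\sqrt\gamma+1)/(\sqrt\gamma-1)$ for Riccati ingredients. Beyond these values, a guarantee must restrict the switching or use more information about the problem.

We have not settled the endpoint cases of Theorems 2 and 3. The exact horizon threshold also remains open when the number of objectives or the plant dimension is fixed. For two objectives and a terminal point constraint, Theorems 1 and 4 determine the margin $r-1$ up to an asymptotic factor $\pi/2$.
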